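# Federated Frequency Estimation with I.I.D. Clients: Nearly Instance-Optimal Communication and the Value of Interaction

Claude

*Autonomous unpublished manuscript*

## Abstract

In multi-round *federated frequency estimation* (FFE), a server meets $n$ new clients in each of $M$ rounds, sees only the sum of their messages, and estimates the frequency of every item within $\tau$. For clients drawn i.i.d. from a distribution $p$, we determine the required per-client upload size up to polylogarithmic factors, for *every* $p$ supported on at most half of the domain. There are two explicit formulas, one for interactive protocols and one for non-interactive protocols. The lower bounds allow arbitrary encoders into finite abelian groups, and require correctness only on the relabelings of $p$ and their $O(\tau)$ perturbations. The matching protocols know neither $p$ nor $\tau$. Although interaction does not help on worst-case data, it can help polynomially on a given instance. With $r$ phases of interaction on a fixed schedule, the largest loss relative to full interaction is $M^{1/(2r)}$, up to polylogarithmic factors. Finally, a pilot with polylogarithmic messages finds a nearly optimal sketch size with no assumption on the shape of $p$.

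## 1 Introduction

A basic task in federated analytics is to learn how often each of $d$ items occurs among a population of clients. Secure Summation (SecSum) [Bonawitz et al., 2017] lets a server do this without seeing any individual message. Each client encodes its item as an element of a finite group, and the server learns only the sum. A large population cannot be aggregated at once, so the $N=Mn$ clients arrive in $M$ rounds of $n$. The question is how many bits each client must upload for the server to achieve $\ell_\infty$-error $\tau$.

The worst case is understood. Chen et al. [2022] show that exact recovery in one round costs $\Theta(n\log d)$ bits on a large domain. Gascón et al. [2023] show that $M$ rounds cost $\widetilde\Theta(\min\{n,1/(\tau\sqrt M)\})$ bits, whether or not the server gives feedback between rounds.

Typical data are easier. The error of CountSketch depends only on the tail of the frequency vector [Charikar et al., 2002, Minton and Price, 2014]. Wu et al. [2023] use this to reduce the sketch size in FFE. They introduce the multi-round HybridSketch, and choose a sketch size by fitting a Zipf law to a pilot sample. Gascón et al. [2023] also propose adaptive tuning and leave its analysis open. These works give no lower bound for a given instance. They therefore leave open how hard an instance is, whether one protocol can be optimal on all instances, and whether feedback is needed for this.

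**Contributions.** We answer these questions for i.i.d. clients, up to polylogarithmic factors.

1. We characterize the communication needed for every distribution supported on at most half of the domain, both with and without interaction (Theorem 1). The lower bounds apply to protocols that know the sorted distribution in advance.

2. We give protocols that attain both bounds without knowing the distribution or the target error (Theorems 4 and 5).

3. We determine the value of feedback. The largest loss from using only $r$ phases, on a fixed schedule, is $M^{1/(2r)}$ (Theorems 5 and 6). Thus every non-interactive sketch loses $\sqrt M$ on some instance, and every two-phase method loses $M^{1/4}$.

4. We show that the hardness can be measured on a pilot sample with polylogarithmic messages and no Zipf assumption (Theorem 7).

The closest instance-wise lower bounds we know are those of Chen et al. [2021]. They concern $\ell_2$ estimation from individually visible messages, for large sample sizes. Those authors conjecture that interaction is necessary in their model. We prove such a separation under SecSum, which does not settle their conjecture. All proofs are in the appendices.

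## 2 The Hardness of an Instance

**Multi-Round FFE.** The $N=Mn$ clients hold independent samples from a distribution $p$ on $[d]$, where $d\ge2$. Let $X^{(m)}$ be the vector of counts in round $m$, and let $x=\sum_m X^{(m)}$. The target is the empirical frequency vector $f=x/N$. Throughout,

$$1/N\le\tau\le1,\qquad T:=N\tau,\qquad \lambda_i:=np_i .$$

The letters $c,C$ denote positive absolute constants that may change from line to line. For a failure probability $\delta$, put $\ell:=\lceil C\log(dN/\delta)\rceil$ with $C$ large.

**Protocols.** In each round, a $b$-bit protocol ($b\ge1$) chooses an abelian group of order at most $2^b$ and an encoder for each client. Encoders may differ between clients and may use public and private coins. The server observes the sum $S_m$ of the messages and has unlimited memory. As in the works above, only the upload is counted.

An *$r$-phase protocol* divides the rounds in advance into at most $r$ consecutive phases. Its groups and encoders may depend on the sums from earlier phases. Thus $r=1$ means no interaction and $r=M$ means full interaction. A protocol is *$(\tau,\delta)$-correct for $p$* if its output satisfies $\|\hat f-f\|_\infty\le\tau$ with probability at least $1-\delta$.

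**Definition (Instance complexity).** Fix a sufficiently large absolute constant $C_0$. Let $\mathcal N(p,\tau)$ be the set of distributions within total variation $C_0\tau$ of some relabeling of $p$. Let $b_r(p,\tau)$ be the least $b$ for which some $r$-phase, $b$-bit protocol is $(\tau,0.1)$-correct for every member of $\mathcal N(p,\tau)$.

This is a demanding benchmark. The protocol is designed for $p$, and is uncertain only about the names of the items and the location of $O(\tau)$ mass.

**Two Measures of Hardness.** Define

$$H(p,\tau):=\sum_i\min\Big\{1,\ np_i,\ \frac{p_i\min\{p_i+\tau,\,1/n\}}{M\tau^2}\Big\}+\frac1M\sum_i\min\Big\{1,\frac{p_i^2}{\tau^2}\Big\}.\tag{1}$$

Define $H_1(p,\tau)$ by the same formula with $p_i+\tau$ replaced by $p_{\max}+\tau$, where $p_{\max}=\max_ip_i$.

**Theorem 1 (Instance complexity of FFE).** *For every $p$ supported on at most $d/2$ items and every $\tau\in[1/N,1]$,*

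$$\frac{c\,(1+H(p,\tau))}{\log(2n)}\le b_M(p,\tau)\le C\log^C(2dN)\,(1+H(p,\tau)),$$

$$\frac{c\,(1+H_1(p,\tau))}{\log(2n)}\le b_1(p,\tau)\le C\log^C(2dN)\,(1+H_1(p,\tau)).$$

The second sum in (1) is the single-round oracle width of Wu et al. [2023], evaluated at $p$. It is paid once and divided among the rounds. The first sum is paid in every round, and charges each item for the cheapest of three options:

- reporting its count exactly, at cost $\min\{1,np_i\}$;
- reporting a subsample of its occurrences, at cost $p_i(p_i+\tau)/(M\tau^2)$;
- sketching its fluctuation around its mean, at cost $p_i/(N\tau^2)$.

Without feedback, a client does not know whether its item is frequent. Every item must then be sampled at the rate needed by the most frequent one. This is the only difference between $H$ and $H_1$.

**Corollary 2 (Examples).**

1. *If $M=1$, then $H=H_1\asymp\sum_i\min\{1,(p_i^2+p_i/n)/\tau^2\}$.*
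2. *If $\tau\ge1/n$, then $H=H_1=\sum_i\min\{1,p_i/(N\tau^2)\}+\frac1M\sum_i\min\{1,p_i^2/\tau^2\}$.*
3. *If $\tau\ge1/n$ and $p_i\propto i^{-a}$ on at least $n$ items, for a fixed $a>1$, then $1+H\asymp_a1+(N\tau^2)^{-1/a}+\tau^{-1/a}/M$.*
4. *If one item has mass $1/2$, the rest is uniform on $N$ other items, and $\tau=\sqrt M/N$, then $1+H\asymp1+n/\sqrt M$ while $1+H_1\asymp n$.*

For comparison, the guarantee for HybridSketch calls for a width of order at least $\sum_i\min\{1,f_i^2/(M\tau^2)\}$. Evaluate this at $f=p$ in the third example, with $\tau\le M^{-a}$ and $n\ge\tau^{-2}$. It exceeds the optimum by a factor of order $M^{1-1/(2a)}$.

**Idea of the Lower Bounds.** The messages of the other clients act as additive noise on any one message. We measure the *visibility* of a group element by the Hellinger distance through which it moves this noise. A sum of $b$ bits allows total visibility $O(b)$. Fourier analysis on the group converts low visibility into two obstacles. The server cannot detect a small change in an item's probability, and it cannot follow the random fluctuations of the item's count. Without feedback, the most frequent item is no more visible than a rare one.

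The use of Hellinger distance and Fisher information follows Bar-Yossef et al. [2004], Jayram [2009] and Barnes et al. [2020]. Anti-concentration of a count given a transcript was used by Woodruff and Zhang [2012]. The second sum in (1) is handled by a disjointness reduction in the style of Alon et al. [1999].

## 3 Sketch Methods That Attain the Hardness

**Count Sketch.** For $v\in\mathbb R^d$ and $t>0$, let

$$Q_t(v):=\sum_i\min\{1,v_i^2/t^2\}.$$

Every sketch in this section is a CountSketch of width $W$, with an odd number $\Theta(\ell)$ of rows and fresh, fully random hashes. Counters are summed modulo $2n+1$, so the server recovers their integer values. We use the standard guarantee of Charikar et al. [2002] in the following form.

**Proposition 3.** *If $W\ge8Q_t(v)$, then the error of each coordinate estimate is symmetric, and exceeds $t$ in absolute value with probability at most $e^{-\ell}$.*

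**Building Block 1: Sampled Sketch.** Each client participates with probability $q$ and otherwise sends zero. If the sample of a round is sparse enough, the server recovers it exactly by rounding. With $y_i$ the total sampled count of item $i$, the estimate of $x_i$ is $y_i/q$. Subsampling followed by sparse recovery is the approach of Gascón et al. [2023].

**Building Block 2: Centered Sketch.** Assign each item $i$ an independent uniform reference round $m(i)$. Round $m$ uses two sketches, one of all items and one of the items with $m(i)=m$. The latter gives an estimate $\hat Y_i$ of $Y_i:=X_i^{(m(i))}$. Put

$$\mu_i:=\hat Y_i\,\mathbf 1\{|\hat Y_i|>2T/M\}.$$

After the last round, the server subtracts the sketch of $\mu$ from each sketch of all items. It decodes the residuals $X^{(m)}-\mu$, adds them, and adds back $M\mu$. Subtracting a prediction before decoding is a familiar device [Chen and Zhang, 2017], as is adding independent CountSketch estimates [Huang et al., 2021].

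> **Algorithm 1: One-Phase Sketch** (tolerance $T\ge1$, $M$ rounds)
>
> 1. Run the centered sketch, and the sampled sketch at each rate $1,\frac12,\dots,2^{-\lceil\log_2M\rceil}$.
> 2. If $T\ge M$, return the centered estimate.
> 3. Decode the sample $y$ at the rate $q_0\in[1/T,2/T)$. Set $U=2(\max_iy_i+\ell)/q_0$.
> 4. If $U>4M+4\ell T$ and $T^2\ge M$, return the centered estimate.
> 5. Otherwise return the sampled estimate at the smallest rate $q\ge\min\{1,8\ell(U+T)/T^2\}$.

The tolerance need not be known. We run all dyadic tolerances in parallel and select among them by the method of Lepski [1991].

**Theorem 4 (Instance-specific bound without interaction).** *For all $b$ and $\delta$ there is a one-phase, $b$-bit protocol, independent of $p$ and $\tau$, that is $(\tau,\delta)$-correct for $p$ whenever $b\ge\ell^C(1+H_1(p,\tau))$.*

**Phased Sketch.** With feedback, the server can sort the items into classes of similar probability and treat each class separately. This repeats the localize-and-refine step of Chen et al. [2021] over phases of growing length.

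> **Algorithm 2: Phased Sketch** (tolerance $T\ge1$, $r$ phases)
>
> 1. Put $g=M^{1/(2r)}$ and $T'=T/r$. If $T\ge M$, run Algorithm 1. Otherwise, if $T'\le g$, run the sampled sketch at rate $1$. In the remaining case, proceed as follows.
> 2. Use phases of lengths $\lceil g^{2j}\rceil$ for $j=1,2,\dots$, stopping after $M$ rounds. Initially all items form one class.
> 3. In each phase, run Algorithm 1 on each class with tolerance $T'$. Clients outside the class send zero.
> 4. Also run the sampled sketch on all items at rate $q=g/T'$. If $y$ is this phase's sample, the next classes are $\{i:y_i\le2\ell\}$ and $\{i:2^a\ell<y_i\le2^{a+1}\ell\}$ for $a\ge1$.
> 5. Return the sum of the estimates of the phases.

**Theorem 5 (Instance-specific bound with $r$ phases).** *For all $b,r,\delta$ there is an $r$-phase, $b$-bit protocol, independent of $p$ and $\tau$, that is $(\tau,\delta)$-correct for $p$ whenever*

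$$b\ge\ell^C\,M^{1/(2r)}\,(1+H(p,\tau)).$$

Taking $r=\lceil\log_2(2M)\rceil$ gives one protocol that is nearly optimal on every instance covered by Theorem 1.

**Few Phases vs. Many Phases.** The factor $M^{1/(2r)}$ is necessary, even if the schedule is chosen with knowledge of $p$.

**Theorem 6 (Cost of limited interaction).** *Suppose $M^{1/r}\ge C$, $n\ge M$ and $d\ge6N$. There are a distribution $p$ supported on at most $d/2$ items and a $\tau\in[1/N,1]$ such that*

$$b_r(p,\tau)\ge cn\qquad\text{and}\qquad1+H(p,\tau)\le Cn/M^{1/(2r)}.$$

On this instance, $r$ phases are no better than lossless recovery, up to logarithmic factors. When $n\ge M$ and $d\ge 6N$ are polynomial in $M$, Theorems 5 and 6 show that $\Theta(\log M/\log\log M)$ phases are necessary and sufficient for a polylogarithmic loss.

## 4 Setting the Sketch Size

A practitioner with a target error must still choose $b$, and $H$ depends on the unknown $p$. However, $H$ is a sum over items of a monotone function with at most quadratic growth. Sums of this kind are known to have small sketches [Braverman and Ostrovsky, 2010, Braverman et al., 2016]. We give a direct construction.

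**Theorem 7 (Measuring the hardness).** *Take a separate pilot of between $N/10$ and $N$ i.i.d. clients, in rounds of at most $n$. There is a one-phase protocol with $O(\ell^3)$ bits such that, for every $p$ and any given $\tau$, its output satisfies*

$$1+H(p,\tau)\le\hat H\le C\ell^2(1+H(p,\tau))$$

*with probability at least $1-\delta$.*

Now run the protocol of Theorem 5 with $r=\lceil\log_2(2M)\rceil$ and $b=\lceil\ell^C\hat H\rceil$. It is $(\tau,2\delta)$-correct for every $p$. With probability $1-\delta$, its message size is within a polylogarithmic factor of $1+H(p,\tau)$.

## 5 Concluding Remarks

For i.i.d. clients, we have determined the communication required by each instance of multi-round FFE, and the largest loss caused by limited feedback. Both results are tight up to polylogarithmic factors, which we have not optimized. We report no experiments.

The restrictions matter. The upper bounds do not cover distributions that drift between rounds. Theorem 6 assumes a fixed schedule and the same upload limit in every round. Feedback is not charged, although Algorithm 2 broadcasts the items that were sampled often. A characterization that also counts downloads remains open.

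## References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *JCSS*, 1999.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *JCSS*, 2004.

L. P. Barnes, Y. Han, and A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.

K. Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. *CCS*, 2017.

V. Braverman, S. Chestnut, D. Woodruff, and L. Yang. Streaming space complexity of nearly all functions of one variable on frequency vectors. arXiv:1601.07473, 2016.

V. Braverman and R. Ostrovsky. Zero-one frequency laws. *STOC*, 2010.

M. Charikar, K. Chen, and M. Farach-Colton. Finding frequent items in data streams. *ICALP*, 2002.

J. Chen and Q. Zhang. Bias-aware sketches. *PVLDB*, 2017.

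W.-N. Chen, P. Kairouz, and A. Özgür. Pointwise bounds for distribution estimation under communication constraints. arXiv:2110.03189, 2021.

W.-N. Chen, A. Özgür, G. Cormode, and A. Bharadwaj. The communication cost of security and privacy in federated frequency estimation. arXiv:2211.10041, 2022.

A. Gascón, P. Kairouz, Z. Sun, and A. T. Suresh. Federated heavy hitter recovery under linear sketching. arXiv:2307.13347, 2023.

A. Gronemeier. Asymptotically optimal lower bounds on the NIH-multi-party information complexity of the AND-function and disjointness. *STACS*, 2009.

Z. Huang, Y. Qiu, K. Yi, and G. Cormode. Frequency estimation under multiparty differential privacy: One-shot and streaming. arXiv:2104.01808, 2021.

T. S. Jayram. Hellinger strikes back: A note on the multi-party information complexity of AND. *RANDOM*, 2009.

K. Joag-Dev and F. Proschan. Negative association of random variables with applications. *Annals of Statistics*, 1983.

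O. Lepski. On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications*, 1991.

G. Minton and E. Price. Improved concentration bounds for Count-Sketch. *SODA*, 2014.

D. Woodruff and Q. Zhang. Tight bounds for distributed functional monitoring. *STOC*, 2012.

J. Wu, W. Zhu, P. Kairouz, and V. Braverman. Private federated frequency estimation: Adapting to the hardness of the instance. *NeurIPS*, 2023. arXiv:2306.09396.

## A Missing Proofs for Section 2

In units of counts, (1) reads

$$H=\sum_i\phi_i+\frac1MQ_T(M\lambda),\qquad\phi_i:=\min\Big\{1,\lambda_i,\frac{\lambda_i\min\{M\lambda_i+T,M\}}{T^2}\Big\}.\tag{2}$$

For $H_1$, the inner minimum becomes $\kappa:=\min\{M\lambda_{\max}+T,M\}$.

In the lower bounds we make all coins public, so encoders are deterministic given the coins. The *past* of a round consists of the coins and all earlier observations.

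Write $h(P,Q)=\|\sqrt P-\sqrt Q\|_2$ for the Hellinger distance. It is a metric and contracts under channels. Its square is jointly convex, at most $2$, and at most the KL divergence. Consequently, if $Z,Z'$ are i.i.d. and $S$ has law $K_Z$ given $Z$, then

$$\mathbb E\,h^2(K_Z,K_{Z'})\le4I(Z;S).\tag{3}$$

We also use that $\sum_tI(Z_t;S)\le b$ when the $Z_t$ are independent and $S$ takes at most $2^b$ values.

### A.1 Three Lemmas

Let $P$ be a distribution on a finite abelian group, and let $P+u$ be its translate by $u$. Put $\|u\|:=h(P,P+u)$. We call $\|u\|^2$ the *visibility* of $u$ against the *background* $P$.

**Lemma 8 (Random shifts).** *Let $u_1,\dots,u_w$ have total visibility $V=\sum_t\|u_t\|^2$. For $\zeta\in\{0,1\}^w$, put $K_\zeta=P+\sum_t\zeta_tu_t$. Let $\zeta,\zeta'$ have independent Bernoulli$(s)$ entries, and let $P_s=\mathbb EK_\zeta$. For $0\le s\le s'\le1/2$ with $s'>0$:*

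*(a) $\mathbb E\,h^2(K_\zeta,K_{\zeta'})\le5sV$.*

*(b) $h^2(P_s,P_{s'})\le C(s'-s)^2(w+1/s')V$.*

*Proof.* By Parseval's identity for $\sqrt P$, there are weights $a_\chi\ge0$ on the characters such that $\|u\|^2=\sum_\chi a_\chi|\chi(u)-1|^2$. Let $\theta_{\chi t}\in(-\pi,\pi]$ be the argument of $\chi(u_t)$. Then

$$h^2(K_\zeta,K_{\zeta'})\le\sum_\chi a_\chi\Big(\sum_t(\zeta_t-\zeta'_t)\theta_{\chi t}\Big)^2,\qquad\sum_{\chi,t}a_\chi\theta_{\chi t}^2\le\frac{\pi^2}4V.\tag{4}$$

Taking expectations gives (a).

For (b), let $s>0$, $v=s(1-s)$ and $\rho=\sum_t(\zeta_t-s)/v$. The derivative of $P_s$ is $\dot P_s=\mathbb E[\rho(K_\zeta-P_s)]$. At each group element, Cauchy–Schwarz gives

$$\dot P_s^2\le\mathbb E\big[\rho^2(\sqrt{K_\zeta}-\sqrt{P_s})^2\big]\;\mathbb E(\sqrt{K_\zeta}+\sqrt{P_s})^2,$$

and the last factor is at most $4P_s$. By convexity, the Fisher information $\mathcal I(s)=\sum\dot P_s^2/P_s$ is therefore at most $4\,\mathbb E[\rho^2h^2(K_\zeta,K_{\zeta'})]$.

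Expanding $\rho^2$ gives, for $t\ne t'$,

$$\mathbb E[\rho^2(\zeta_t-\zeta'_t)^2]\le2w+2/v,\qquad\mathbb E[\rho^2(\zeta_t-\zeta'_t)(\zeta_{t'}-\zeta'_{t'})]=2.$$

Together with (4) and $(\sum_t\theta_{\chi t})^2\le w\sum_t\theta_{\chi t}^2$, this yields $\mathcal I(s)\le C(w+1/s)V$. Finally, use $h(P_s,P_{s'})\le\frac12\int_s^{s'}\sqrt{\mathcal I}$ and $\sqrt{s'}-\sqrt s\le(s'-s)/\sqrt{s'}$. ∎

The next lemma shows that a fluctuating count must be visible. Consider $k$ rounds. Suppose the data of round $m$ are generated from a *frame* $\Phi_m$, a *hidden variable* $\zeta_m$, and further randomness, all independent of the past. The frame is revealed to the server. The count $X_m$ of a fixed item is a function of $(\Phi_m,\zeta_m)$.

Let $\zeta'_m$ be an independent copy of $\zeta_m$ given $\Phi_m$, with count $X'_m$. Let $K_\zeta$ be the law of $S_m$ given the past, the frame, and $\zeta_m=\zeta$. Put

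$$J_m:=\mathbb E\big[h^2(K_{\zeta_m},K_{\zeta'_m})\mid\text{past}\big].$$

**Lemma 9 (Hidden counts).** *There is a constant $C_1\ge100$ with the following property. Suppose each $X_m-X'_m$ is a sum of $n$ i.i.d. symmetric $\{-1,0,1\}$ variables and has variance $\nu$. Suppose $k\ge C_1$ and $k\nu\ge C_1T^2$. If the server estimates $\sum_mX_m$ within $T$ with probability at least $0.85$, then*

$$\frac1k\sum_m\mathbb EJ_m\ge c\min\{1,\nu\}.$$

*Proof.* Let $\omega=1/(2T)$ and $R_m=1-\cos(\omega(X_m-X'_m))$. Then

$$a:=\mathbb ER_m=1-\big(1-\tfrac\nu n(1-\cos\omega)\big)^n\ge c\min\{1,\nu\omega^2\},$$

$$\mathbb ER_m^2\le\min\{4,\ \omega^4(\nu+3\nu^2)\}\le Ca^2/\min\{1,\nu\}.$$

Choose $C_1$ so large that the hypotheses imply $ka\ge20$.

Put $\psi_m=\mathbb E[e^{\mathrm i\omega X_m}\mid\text{past},\Phi_m,S_m]$ and $D_m=\mathbb E[1-|\psi_m|^2\mid\text{past}]$. Draw two independent samples from the posterior of $\zeta_m$. Given the past and the frame, their joint density relative to two independent prior samples is

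$$\sum_z\frac{K_\zeta(z)K_{\zeta'}(z)}{\bar K(z)}\ge\Big(\sum_z\sqrt{K_\zeta(z)K_{\zeta'}(z)}\Big)^2\ge1-h^2(K_\zeta,K_{\zeta'}),$$

where $\bar K$ is the prior average of $K_\zeta$. By Cauchy–Schwarz and $h^4\le2h^2$,

$$D_m\ge\mathbb E[R_m(1-h^2)\mid\text{past}]\ge a\Big(1-C\sqrt{J_m/\min\{1,\nu\}}\Big).$$

Suppose the conclusion fails for a small $c$. By Jensen's and Markov's inequalities, $\sum_mD_m\ge ka/2\ge10$ with probability at least $0.99$. The partial products of $|\psi_m|^2e^{D_m}$ form a supermartingale, since $(1-D)e^D\le1$. Hence $\mathbb E\prod_m|\psi_m|^2\le0.01+e^{-10}$.

The likelihood of the observations factors over rounds. So, given all observations, the $\zeta_m$ are independent with the posteriors used above. Any estimator with error $\Delta$ therefore has $|\mathbb Ee^{\mathrm i\omega\Delta}|\le\mathbb E\prod_m|\psi_m|<0.11$. But success implies $\mathbb E\cos(\omega\Delta)\ge0.85\cos(1/2)-0.15>0.5$, a contradiction. ∎

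For an item whose count fluctuates less, we change its probability instead.

**Lemma 10 (Changing a probability).** *There is a constant $C_2\ge1$ with the following property. Suppose $Np_j\le2C_1T^2$ and $p'_j=p_j+C_2\tau$. Suppose a protocol estimates $x_j$ within $T$ with probability at least $0.9$ under both $p$ and $p'$. Let $P_m,P'_m$ be the two laws of $S_m$ given the past. Then $\sum_m\mathbb E_p\,h^2(P_m,P'_m)\ge c$.*

*Proof.* Under both distributions, $x_j$ has variance at most $(2C_1+C_2)T^2$. Let $\mathcal E$ be the event $\hat x_j\le Np_j+C_2T/2$. For large $C_2$, Chebyshev's inequality gives $\mathbb P_p(\mathcal E)\ge0.89$ and $\mathbb P_{p'}(\mathcal E)\le0.11$.

Let $\varepsilon$ be the sum in the statement, and let $L_m=\sqrt{P'_m(S_m)/P_m(S_m)}$. Under $p$ and given the past, $L_m-1$ has mean $-h^2(P_m,P'_m)/2$ and second moment at most $h^2(P_m,P'_m)$. Thus

$$\mathbb E\Big|\sum_m(L_m-1)\Big|\le\sqrt\varepsilon+\varepsilon/2,\qquad\mathbb E\sum_m(L_m-1)^2\le\varepsilon.$$

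If $\varepsilon$ is small, both sums are at most $0.01$ in absolute value with probability $0.95$. In that case $\prod_mL_m^2\ge0.9$, because $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. Then $\mathbb P_{p'}(\mathcal E)\ge0.9(0.89-0.05)$, a contradiction. ∎

### A.2 Proof of Theorem 1: The Interactive Lower Bound

Fix a $b$-bit protocol that is correct on $\mathcal N(p,\tau)$. Since $H\le H_1\le1/(N\tau^2)+1/\tau$ and $b\ge1$, we may assume $C_2\tau\le1/8$. At most three items have $p_j>1/4$, and they contribute at most $3$ to $\sum_j\phi_j$.

**Step 1: Items with $p_j\le1/4$ and $Np_j\le2C_1T^2$.** Fix a round and its past. Let $Z_t$ be the message of client $t$ under $p$, and let $Z'_t$ be an independent copy. Let $B$ be a uniformly random subset of the clients. Measure visibility against the law of $S_B=\sum_{t\in B}Z_t$. By (3) and the bijection $(B,t)\mapsto(B\cup\{t\},t)$,

$$\mathbb E\sum_{t\notin B}\|Z_t-Z'_t\|^2\le4\,\mathbb E_B\sum_{t\notin B}I(Z_t;S_{B\cup\{t\}})=4\,\mathbb E_B\sum_{t\in B}I(Z_t;S_B)\le4b.$$

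For $t\notin B$, draw an alternative item $z_t$ from $p$ conditioned on being different from $j$. Put $V_j=\sum_{t\notin B}\|\mathrm{enc}_t(j)-\mathrm{enc}_t(z_t)\|^2$. The last display implies

$$\sum_jp_j(1-p_j)\,\mathbb EV_j\le4b.\tag{5}$$

Generate the round as follows. Clients in $B$ draw from $p$. Each client $t\notin B$ holds $j$ with probability $s$, and holds $z_t$ otherwise. The choice $s=p_j$ produces i.i.d. samples from $p$. The choice $s'=p_j+2C_2\tau$ produces i.i.d. samples from a distribution $p'\in\mathcal N(p,\tau)$ with $p'_j=p_j+C_2\tau$.

By Lemma 8(b) and convexity,

$$h^2(P_m,P'_m)\le C\tau^2\Big(n+\frac1{p_j+\tau}\Big)\mathbb EV_j.$$

Lemma 10 shows that the average of $\mathbb EV_j$ over rounds and pasts is at least $c\min\{p_j+\tau,1/n\}/(M\tau^2)$. These averages are taken under $p$ for every $j$, so (5) applies. The items of this step therefore satisfy $\sum_j\phi_j\le Cb$.

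**Step 2: At most $CMb$ items have $p_j\ge100\tau$.** Give each such item a second label outside the support of $p$, and let an independent fair bit choose which label it uses. By Chebyshev's inequality, its count exceeds $2T$ with probability at least $0.98$. Comparing the estimates at the two labels then recovers the bit with probability at least $0.88$. By Fano's inequality the transcript carries constant information about each bit, and it has only $Mb$ bits.

**Step 3: Items with $p_j\le1/4$ and $Np_j>2C_1T^2$.** These items have $p_j\ge100\tau$. If $M<C_1$, Step 2 bounds their number by $Cb$.

Otherwise apply Lemma 9 with no frame, hidden variable $X_j^{(m)}$, and $\nu=2\lambda_j(1-p_j)\ge\lambda_j$. By (3),

$$\frac1M\sum_mI(X_j^{(m)};S_m\mid\text{past})\ge c\min\{1,\lambda_j\}\ge c\phi_j.$$

In one round, $\sum_jI(X_j;S)$ is at most $I(X;S)$ plus the KL divergence of $X$ from the product of its marginals. This divergence is at most the divergence from independent Poisson$(\lambda_j)$ variables. The latter equals $-\ln\mathbb P\{\mathrm{Poisson}(n)=n\}\le\ln(e\sqrt n)$. The items of this step therefore satisfy $\sum_j\phi_j\le C(b+\log(2n))$.

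**Step 4: The second sum in (1).** Items with $p_i\ge100\tau$ contribute at most $Cb$, by Step 2. An item with $\lambda_i<1$ contributes at most $\min\{1,\lambda_i/T,M\lambda_i^2/T^2\}\le\phi_i$.

The remaining items fall into at most $\log_2(2n)$ classes with masses in $[a,2a)$, where $1/n\le a<100\tau$. Fix a class of $K$ items and put $k=\lceil C_3\tau/a\rceil$, for a large constant $C_3$. Note that $k\ge C_3/100$. The class contributes at most $CK/(Mk^2)$, so it suffices to prove $Mb\ge cK/k^2$. We may assume $K\ge8k^2$. Put $u=k\lfloor K/(4k)\rfloor$.

We use the following theorem of Gronemeier [2009] and Jayram [2009]. Suppose $k$ players hold subsets $A_1,\dots,A_k$ of $[u]$. The sets are either pairwise disjoint, or share one element and are otherwise pairwise disjoint. Any public-coin blackboard protocol that distinguishes the cases with error at most $1/3$ uses $\Omega(u/k)$ bits.

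Identify $[u]$ with labels outside the support of $p$. Player $i$ announces $\lceil k|A_i|/u\rceil$ in unary, at a total cost of at most $4k$ bits. It receives that many blocks of $u/k$ items from the class. This uses at most $3u\le K$ items. The player privately renames $|A_i|$ of its items to the elements of $A_i$. Player 1 also owns all unassigned items.

The public coins draw each client's original item from $p$. The owner of that item computes the client's message under the new name. In each round, every player posts the sum of its messages. This simulates the protocol with $kMb$ bits.

In the disjoint case the simulated distribution is a relabeling of $p$. In the other case it is within total variation $2ka\le2(C_3+100)\tau$ of one. Both lie in $\mathcal N(p,\tau)$, since $C_0$ is large.

Call a label in $[u]$ a *candidate* if its estimated count is at least $Nka/2$. Recall that $T\le Nka/C_3$. If there is a common element, its count is at least $3Nka/4$ with probability $0.99$, by Chebyshev's inequality. It is then a candidate whenever the protocol succeeds.

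On success, any other candidate has true count at least $Nka/4$, while its mean is at most $2Na$. For each label this has probability at most $128/k^2$, since $Na\ge1$. Apart from a further failure probability of $0.01$, there are thus at most $1+12800u/k^2$ candidates. If there are more, the players abort. Otherwise two players reveal which candidates they hold, and this decides the problem.

The total error is at most $0.12$, so

$$4k+kMb+2+25600\,u/k^2\ge cu/k.$$

For large $C_3$ this gives $Mb\ge cK/k^2$. Steps 1–4 together prove $1+H\le Cb\log(2n)$. ∎

### A.3 Proof of Theorem 1: The Non-Interactive Lower Bound

We first show that rare items hide any item whose label is unknown.

**Lemma 11 (Rare items as background).** *Let $L$ be a set of items with $\lambda_i\le1$ and $\Lambda:=\sum_{i\in L}\lambda_i\ge C$, and let $j\notin L$. Suppose the law of the array $(\mathrm{enc}_t(i))_{t,i}$ of a round is invariant under permutations of the clients and under permutations of $L\cup\{j\}$. Let $\gamma\le\Lambda/(2n)$, $s\le1/2$ and $\gamma s\le p_j$.*

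*Then the round can be generated with a frame in which each client is independently* free *with probability $\gamma$. A free client holds $j$ if a hidden Bernoulli$(s)$ bit is one, and otherwise holds an item of $L$ specified by the frame. The frame determines all other occurrences of $j$. Given the frame and the array, the sum has the form in Lemma 8, with one shift for each of the $w$ free clients, and*

$$\mathbb EV\le Cn\gamma\,b/\Lambda,\qquad\mathbb E[wV]\le C(n\gamma+n^2\gamma^2)\,b/\Lambda.$$

*Proof.* Let $R=\lfloor\Lambda/4\rfloor$. Greedily choose $2R$ disjoint blocks in $L$, each with $\sum\lambda_i\in[1,2)$, and group them into $R$ pairs. Give each client one of the following roles, independently.

- For each pair of blocks, with probability $1/n$ the client is assigned to that pair. It draws one item from $p$ conditioned on each block, and a fair bit chooses which it holds.
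- With probability $\gamma$ the client is free. Its alternative item is drawn from $p$ conditioned on $L$.
- Otherwise the client draws from the remaining mass of $p$.

Each of the first two kinds of role uses at most half of $p_i$ for $i\in L$, and $\gamma s\le p_j$. So the construction is valid.

Call the first client assigned to each pair a *background client*, and let $O$ be their number. The frame reveals everything except the bits of the background and free clients. The background $P$ is the law of the sum when all free bits are zero.

Fix the frame and a free client with alternative $z$. Condition also on the bit of the background client that drew $z$, if there is one. This can only increase visibility. The free client and the remaining background clients number at least $\max\{1,O\}$. They are distinct clients with disjoint pairs of items from $L\cup\{j\}$. Hence their differences $u_t$ of encodings are exchangeable over the randomness of the array.

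For independent fair bits $\xi_t$ and any fixed array, $\sum_tI(\xi_t;\sum_{t'}\xi_{t'}u_{t'})\le b$. By exchangeability and (3), the expected visibility of the free client's shift is at most $8b/\max\{1,O\}$.

Now condition on one or two specified clients being free. Each pair of blocks is occupied with probability at least $1-(1-1/n)^{n-2}\ge1/2$, since $n\ge\Lambda\ge C$. These events are negatively correlated. Chebyshev's inequality gives $\mathbb P\{O<R/4\}\le16/R$, so the conditional expectation of $1/\max\{1,O\}$ is at most $C/\Lambda$. Summing over clients, and over pairs of clients, proves both bounds. ∎

Fix a one-phase protocol that is correct on $\mathcal N(p,\tau)$. Add to its public coins a uniform relabeling of the items and a uniform permutation of the clients in each round. Correctness is preserved. Since the encoders do not depend on earlier sums, every array has the invariance required by Lemma 11.

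Let $j$ be a most frequent item and let $L=\{i\ne j:\lambda_i\le1\}$. An item with $\lambda_i>1$ contributes equally to $H$ and $H_1$, so

$$H_1\le H+1+\Psi,\qquad\Psi:=\Lambda\min\{1,\kappa/T^2\}.$$

If $M<C_1$, then $H_1\le C_1H$ by (2), and Appendix A.2 finishes the proof. Otherwise it suffices to show $b\ge c\Psi$. We may assume that $\Psi$ exceeds a large constant. Then so do $\Lambda$ and $M\Lambda/T^2$.

**Case $M\lambda_j>2C_1T^2$.** Use Lemma 11 with $s=1/2$ and $\gamma=2C_1T^2/N$. The hidden bits satisfy the hypotheses of Lemma 9 with $\nu=n\gamma/2=C_1T^2/M$. Lemmas 9 and 8(a) give

$$c\min\{1,\nu\}\le C\nu b/\Lambda.\tag{6}$$

Hence $b\ge c\Lambda\min\{1,M/T^2\}\ge c\Psi$.

**Case $M\lambda_j\le2C_1T^2$.** Use $\gamma=\Lambda/(2n)$ and $s=\min\{1/4,p_j/\gamma\}$. Put $s'=s+C_2\tau/\gamma$. Then $s'\le1/2$, because $\tau/\gamma=2T/(M\Lambda)$ is small.

Replacing $s$ by $s'$, with the same law for the frame, produces a distribution $p'\in\mathcal N(p,\tau)$ with $p'_j=p_j+C_2\tau$. Moreover $n\gamma\ge4$ and $n\gamma s'\ge\min\{1,\lambda_j+n\tau\}=\kappa/M$. By Lemmas 8(b) and 11,

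$$\mathbb E\,h^2(P_m,P'_m)\le C(n\tau)^2\Big(1+\frac1{n\gamma s'}\Big)\frac b\Lambda\le\frac{CT^2b}{M\kappa\Lambda}.$$

Summing over rounds and applying Lemma 10 gives $b\ge c\Lambda\kappa/T^2\ge c\Psi$. ∎

### A.4 Proof of Theorem 1: The Upper Bounds

By Theorems 4 and 5, it suffices to show that $1+H$ and $1+H_1$ grow by at most a constant factor on $\mathcal N(p,\tau)$. Both are invariant under relabeling.

Let $\Delta_i=|p'_i-p_i|$ with $\sum_i\Delta_i\le2C_0\tau$. Then $p'_i+\tau\le C(p_i+\tau)$, and likewise for the maxima. So each term of the first sum in (1) is at most $C$ times its old value plus $C\Delta_i/(N\tau^2)$. These additions total at most $C/T\le C$. For the second sum, $Q_\tau(p')\le2Q_\tau(p)+8C_0^2$. ∎

### A.5 Proof of Corollary 2

In the first two examples $\tau\ge1/n$. The inner minimum in (1) is then $1/n$, and $p_i/(N\tau^2)\le np_i$. This gives both formulas.

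The third follows from the second, because $1+\sum_i\min\{1,(p_i/z)^e\}\asymp_a1+z^{-1/a}$ for $e\in\{1,2\}$ and $z\ge1/n$.

In the fourth, $T=\sqrt M$. A rare item contributes $\Theta(\lambda_i/\sqrt M)$ to the first sum of $H$, and $\Theta(\lambda_i)$ to that of $H_1$. All other terms total $O(1+n/M)$. ∎

## B Missing Proofs for Section 3

Coordinates of independent multinomial vectors are negatively associated [Joag-Dev and Proschan, 1983]. Let $Z$ be a sum of $[0,1]$-valued functions of distinct coordinates, either all nondecreasing or all nonincreasing. Then $\mathbb Ee^{\pm Z}$ is at most its value for independent coordinates. So, with probability at least $1-2e^{-\ell}$,

$$\tfrac12\mathbb EZ-\ell\le Z\le2\,\mathbb EZ+\ell.\tag{7}$$

The same bound holds for a binomial variable. Below we use $\mathrm{poly}(d,N)$ events, each failing with probability $O(e^{-\ell})$. By the choice of $\ell$, they all hold with probability $1-\delta$. We allow $\sum_ip_i<1$, since clients outside a class send zero.

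From (2), for $1\le T\le M$,

$$\sum_i\min\{1,\lambda_i/T\}\le H\le H_1.\tag{8}$$

### B.1 Proof of Proposition 3

Consider one row. Apply a union bound to collisions with coordinates of magnitude at least $t$, and Chebyshev's inequality to the other coordinates. The row errs by more than $t$ with probability at most $Q_t(v)/W\le1/8$. A Chernoff bound handles the median. Flipping the signs of the queried item in all rows negates its error, which proves symmetry. ∎

### B.2 The Two Building Blocks

**Sampled sketch.** For an integer vector $v$, $Q_{1/3}(v)$ is the size of its support. By (7) and Proposition 3, every round is recovered exactly if

$$W\ge C\Big(\ell+\sum_i\min\{1,q\lambda_i\}\Big).\tag{9}$$

The estimate is then exact for $q=1$. For other rates, Bernstein's inequality gives

$$|y_i/q-x_i|\le\sqrt{2\ell M\lambda_i/q}+\ell/q.\tag{10}$$

**Lemma 12 (Centered sketch).** *Let $D=\sum_i\min\{1,M\lambda_i/T^2\}+Q_T(M\lambda)/M$. If $W\ge C\ell(D+\ell)$, the centered sketch estimates every $x_i$ within $T$.*

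*Proof.* Put $\eta=T/M$ and $\sigma=T/\sqrt M$. Let

$$Z_m=\sum_{i:\,m(i)=m}\min\{1,(X_i^{(m)})^2/\eta^2\}.$$

By Jensen's inequality, $\mathbb EZ_m\le\frac1M\sum_i\min\{1,(\lambda_i^2+\lambda_i)/\eta^2\}\le D$. The bound (7) applies to $Z_m$: first condition on the reference rounds, then average the product of exponential moments over their independent choices. Hence $Z_m\le2D+\ell$, and Proposition 3 gives $|\hat Y_i-Y_i|\le\eta$.

If $\hat Y_i$ is kept, then $Y_i>\eta$. If it is discarded, then $Y_i\le3\eta$. In both cases $|\mu_i-Y_i|\le3\min\{\eta,Y_i\}$. Thus

$$Q_\sigma(\mu-Y)\le\frac9M\sum_mZ_m\le9(2D+\ell).$$

Each of $Q_\sigma(X^{(m)}-\lambda)$ and $Q_\sigma(Y-\lambda)$ has mean at most $D$, even given the reference rounds. Applying (7) separately to positive and negative deviations bounds each by $2D+2\ell$. Since $Q_\sigma(u+v+w)\le3(Q_\sigma(u)+Q_\sigma(v)+Q_\sigma(w))$, we obtain

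$$Q_\sigma(X^{(m)}-\mu)\le C(D+\ell)\quad\text{for every }m.$$

Condition on the data and on $\mu$. The sketches of all items are independent of both. By Proposition 3 with $t=\sigma/\sqrt{2\ell}$, their errors at item $i$ are independent and symmetric, and each exceeds $t$ with probability at most $e^{-\ell}$. Hoeffding's inequality for the truncated errors bounds their sum by $t\sqrt{2M\ell}=T$, except with probability $2e^{-\ell}$. ∎

### B.3 Proof of Theorem 4

We first show that Algorithm 1 has error at most $T$ when $W\ge C\ell^2(1+H_1)$.

If $T\ge M$, then $D=H_1$, and Lemma 12 applies. Suppose $T<M$. By (8) and (9), the sample at rate $q_0$ is recovered. By (7),

$$M\lambda_{\max}\le U\le4M\lambda_{\max}+4\ell T.$$

If Step 4 returns, then $\lambda_{\max}>1$ and $T^2\ge M$. Again $D=H_1$.

Otherwise there are two possibilities. If $U\le4M+4\ell T$, then $U+T\le9\ell\kappa$. If not, then $\kappa=M>T^2$. In both cases the rate of Step 5 satisfies $q\le\min\{1,C\ell^2\kappa/T^2\}$. Therefore $\sum_i\min\{1,q\lambda_i\}\le C\ell^2H_1$, and (9) holds. If $q<1$, then (10) bounds the error by $T/2+T/8$. A union bound over the rates covers the dependence of $q$ on the data.

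**Removing the tolerance.** Run a copy for each tolerance $t\in\{\frac14,\frac12,1,2,\dots\}$ with $t\le N$. For $t<1$, use the sampled sketch at rate $1$. Let $\hat x(t)$ be the estimates. Choose the smallest $t$ such that

$$\|\hat x(t)-\hat x(t')\|_\infty\le2t'\quad\text{for all }t'\ge t,$$

and output $\hat x(t)/N$.

Let $t^*$ be the grid value in $(T/8,T/4]$. Both hardness measures are nonincreasing in the tolerance, and grow by at most a factor $64$ when it is divided by $8$. If $t^*<1$, then $T<8$, and (2) gives $\sum_i\min\{1,\lambda_i\}\le64H$. So, after a constant increase in $W$, every copy with $t\ge t^*$ has error at most $t$.

It follows that $t^*$ passes the test. The selected estimate is therefore within $2t^*$ of $\hat x(t^*)$, and its error is at most $3t^*\le T$. There are $\ell^{O(1)}$ sketches per round, so $b$ bits allow a width of $b/\ell^{O(1)}$. ∎

### B.4 Proof of Theorem 5

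We may assume $r\le\lceil\log_2(2M)\rceil$, since $g\le2$ at that value. We show that Algorithm 2 has error at most $T$ when $W\ge\ell^Cg(1+H)$.

If $T\ge M$, then $H_1=H$. If $T<M$ and $T'\le g$, then (8) gives $\sum_i\min\{1,\lambda_i\}\le TH\le rgH$, so recovery is exact. In the remaining case, the sample at rate $q=g/T'$ is recovered, because $\sum_i\min\{1,q\lambda_i\}\le rgH$. At most $r$ phases are used, since $g^{2r}=M$.

Consider a phase of $k$ rounds, and a class whose largest $\lambda_i$ is $\bar\lambda$. We claim that every item $i$ of the class satisfies

$$\min\{k\bar\lambda+T',k\}\le21\ell g\min\{M\lambda_i+T,M\}.\tag{11}$$

In the first phase this follows from $k\le\min\{2gT',M\}$.

In a later phase, let $k'$ be the length of the previous phase, so that $k\le2g^2k'$. Items $i,i'$ in the same class have $y_{i'}\le2y_i+2\ell$. By (7),

$$qk'\lambda_{i'}\le2y_{i'}+2\ell\le8qk'\lambda_i+10\ell.$$

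Hence $k\bar\lambda\le8M\lambda_i+20\ell gT'$, which proves (11).

Now evaluate $H_1$ for this class, with $k$ rounds and tolerance $T'$. By (11), its first sum is at most $21\ell gr^2H$. Its second sum is at most $\sum_i\min\{1,\lambda_i/T'\}\le rH$, by $\min\{1,z^2\}\le z$ and (8).

The data of the phase are independent of the classes. So Appendix B.3 gives error at most $T'$ in each phase, and the total error is at most $rT'=T$. There are $O(\ell)$ classes. The schedule does not depend on $T$, so the tolerance is removed as in Appendix B.3 without adding phases. ∎

### B.5 Proof of Theorem 6

Put $\Gamma=M^{1/r}$ and $T=\sqrt{\Gamma/(200C_1)}$, which is at least $1$ by assumption. Let $p$ have $r$ planted items with

$$\lambda_j=\Gamma^{1-j}/100,\qquad j=1,\dots,r,$$

and spread the remaining mass uniformly over $2N$ rare items. The support has size $2N+r\le d/2$.

The rare items contribute at most $2n/T$ to $\sum_i\phi_i$. The second sum in (1) is at most $1/(M\tau)=n/T$. Since $n\ge M\ge rT$, we get $1+H\le1+r+3n/T\le5n/T$, as claimed.

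Fix an $r$-phase protocol that is correct on all relabelings of $p$, and choose the relabeling uniformly. Let $j$ be the first index such that phase $j$ ends at or after round $\Gamma^j$. It exists because $M=\Gamma^r$. Fewer than $\Gamma^{j-1}$ rounds precede this phase, and its length is $k\ge\Gamma^j/2$.

Planted item $j$ appears before this phase with probability at most $0.01$. We can therefore fix the protocol's coins, the earlier data, and the labels of the items in those data, so that $j$ has not appeared and the conditional success probability is at least $0.89$.

The encoders of phase $j$, as functions of labels, are now fixed. Let $L$ be the set of rare items not yet seen. It has at least $N$ members, so $\Lambda\ge n/4$. The labels of $L\cup\{j\}$ are still uniformly random among the unseen labels. After a random permutation of the clients, Lemma 11 applies to each round of the phase, with $s=1/2$ and $\gamma=2p_j$.

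Give the decoder the relabeling and the data of all other phases. Those data are independent of the data of this phase. The decoder can then estimate the count of $j$ in this phase within $T$, with probability at least $0.89$.

Here $\nu=\lambda_j\le1$, $k\ge C_1$, and $k\nu\ge\Gamma/200=C_1T^2$. Lemmas 9 and 8(a) give (6), and hence $b\ge c\Lambda\ge cn/4$. ∎

## C Missing Proofs for Section 4

### C.1 Proof of Theorem 7

By (2), $H=\sum_iG(Np_i)$, where

$$G(z)=\min\Big\{1,\frac zM,\frac{z\min\{z+T,M\}}{MT^2}\Big\}+\frac1M\min\Big\{1,\frac{z^2}{T^2}\Big\}.$$

The function $G$ is nondecreasing and at most $2$. It satisfies $G(az)\le a^2G(z)$ for $a\ge1$, and $G(z)\asymp zG(1)$ for $0\le z\le1$.

**From probabilities to counts.** Let $Y$ be binomial with mean $z$. We claim that $\mathbb EG(Y)\asymp G(z)$. If $z\le1$, then

$$G(1)\,\mathbb P\{Y\ge1\}\le\mathbb EG(Y)\le G(1)\,\mathbb EY^2,$$

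and both sides are $\Theta(zG(1))$. If $z\ge1$, then $\mathbb EG(Y)\le G(z)\,\mathbb E(1+Y^2/z^2)\le3G(z)$. The Paley–Zygmund inequality gives $\mathbb P\{Y\ge z/2\}\ge1/8$, so $\mathbb EG(Y)\ge G(z)/32$.

Let $y$ be the count vector of the pilot. Its means lie between $Np_i/10$ and $Np_i$. The claim and (7), applied to $G/2$, give

$$cH-2\ell\le\sum_iG(y_i)\le CH+2\ell.\tag{12}$$

**Reduction to $Q_t$.** Let $t$ range over the powers of two in $[1,N]$. We always have $G(t)\min\{1,z^2/t^2\}\le G(z)$. We also have $G(z)\le4G(t)$ when $t\le z<2t$. Therefore

$$\frac14\sum_iG(y_i)\le\sum_tG(t)Q_t(y)\le C\ell\sum_iG(y_i).\tag{13}$$

**Estimating $Q_t$.** For each power of two $W\le N$, take $C\ell$ independent counters $Z=\sum_i\varepsilon_iy_i$. The $\varepsilon_i\in\{-1,0,1\}$ are independent, symmetric, and nonzero with probability $1/W$. They are shared across the pilot rounds, so the server obtains $Z$ by adding the round sums. This takes $O(\ell^3)$ bits per client.

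If $W\ge100Q_t(y)$, the argument for Proposition 3 gives $\mathbb P\{|Z|\ge t/2\}\le Q_{t/2}(y)/W\le0.04$.

Suppose instead that $W\le Q_t(y)/20$. The sum of $\min\{1,y_i^2/t^2\}$ over the selected items has mean at least $20$, and variance at most its mean. So it is at least $1$ with probability at least $0.94$. On this event the selected vector has norm at least $t$. The Paley–Zygmund inequality for the signs then gives $|Z|\ge t/2$ with probability at least $3/16$. Overall, $\mathbb P\{|Z|\ge t/2\}\ge0.17$.

Let $\hat Q_t$ be the largest $W$ for which at least a tenth of the counters have $|Z|\ge t/2$, or $1$ if there is none. By a Chernoff bound, $\hat Q_t\asymp1+Q_t(y)$ for every $t$. By (12) and (13), the output

$$\hat H=C\Big(\ell+\sum_tG(t)\hat Q_t\Big)$$

lies between $1+H$ and $C\ell^2(1+H)$. ∎
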